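\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\e}{\epsilon}
\newcommand{\gJ}{\nabla J}
\newcommand{\IP}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Does ADAM Converge With Approximate Gradients\\ and Block Updating?\\
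A Meta-Theorem for Fading-Memory Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ADAM and other optimizers when the gradient is estimated by simultaneous perturbation from function values with additive errors, with or without random block updating.
The objective is bounded below and has a Lipschitz gradient.
The step sizes $\al_t$ and increments $c_t$ decrease regularly to zero, with $\sum\al_t^2<\infty$ and $\sum\al_tc_t^2<\infty$.
(i) If $\sum\al_tc_t=\infty$, then unmodified ADAM, NADAM and RMSPROP, with any fixed $\beta_1^2<\beta_2<1$ and $\e>0$, almost surely minimize every objective that satisfies a Kurdyka-{\L}ojasiewicz type condition.
The errors need only be independent of the random choices of the algorithm and have a bounded fractional moment.
They may be biased, correlated and heavy-tailed.
(ii) If $\sum\al_tc_t<\infty$, which is one of the classical Kiefer-Wolfowitz-Blum conditions, then on every strongly convex quadratic with i.i.d.\ Gaussian errors these algorithms converge almost surely to a point other than the minimizer.
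(iii) For i.i.d.\ errors with a suitably smooth symmetric density we prove a meta-theorem.
While the gradients remain bounded, any optimizer whose response to pure noise is centered, asymptotically stationary and of exponentially fading memory reduces to stochastic gradient descent with step size $\al_tc_t$ and a fixed gain matrix.
The update rule need not be continuous.
For a positive gain this yields almost sure rates and a central limit theorem.
(iv) With Gaussian errors and full, single-coordinate or Bernoulli updating, no such optimizer with a positive scalar gain has a smaller asymptotic covariance than the stochastic Heavy Ball method with the matching step size, and that of ADAM is strictly larger.
\end{abstract}

\section{Introduction}

In this paper, we ask what happens when an optimizer such as ADAM \cite{KB} is supplied with an \textbf{approximate gradient}, that is, a difference quotient of noisy function values.
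The question is due to Tadipatri and Vidyasagar \cite{TV}.
They prove that the stochastic version (SHB) of Polyak's Heavy Ball method \cite{Pol} converges almost surely with such gradients, even if only a random block of coordinates is used at each step.
They close with two problems.
One is to extend their theory to ADAM and RMSPROP.
The other is to explain an experiment in which, with approximate gradients, SHB did best, while ADAM, NADAM and RMSPROP made almost no progress.

We show that the extension is false under the step size conditions of \cite{TV}, and we find the condition under which it is true.
We then show that the underlying mechanism is shared by a large class of optimizers, and use it to compare these optimizers with SHB.

\subsection{Literature Review}

Kiefer and Wolfowitz \cite{KW} and Blum \cite{Blum} introduced gradient descent with noisy difference quotients.
With step sizes $\al_t$ and increments $c_t$, the Kiefer-Wolfowitz-Blum (KWB) conditions are
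\begin{equation}\label{eq:kwb}
c_t\to0,\qquad \sum_t\al_t=\infty,\qquad \sum_t\al_tc_t<\infty,\qquad \sum_t(\al_t/c_t)^2<\infty .
\end{equation}
Spall \cite{Spall} reduced the cost to two evaluations per step by perturbing all coordinates at once, at random.
Random perturbations also protect the algorithm against errors that are not centered; see \cite{PT,CDP,Gra}.
In these papers the update is linear in the measurements.
The same is true in \cite{TV}, which adds momentum and block updating, and in \cite{Vid}, where the momentum varies with time.

ADAM is nonlinear, and with fixed parameters $\beta_1,\beta_2$ it is in general not convergent.
For every $\beta_1^2<\beta_2<1$, a stochastic convex problem on which it fails is given in \cite{RKK}.
With decreasing step sizes, its limits are zeros of an averaged vector field that usually differs from the gradient \cite{DJ}, and on simple quadratic problems the limit is correct only if the noise is symmetric \cite{DDJW}.
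For this reason, positive results typically let $\beta_2\to1$ \cite{BB,AH}, or prove convergence to a neighborhood \cite{JX}.
The diffusion approximations of \cite{MLPA} concern large noise, as we do, but they too let $\beta_2\to1$.
For approximate gradients, \cite{ZO} proves bounds in expectation for a modified algorithm, which keeps a running maximum of the second-moment estimate.
We know of no earlier almost sure convergence theorem for unmodified ADAM with noisy approximate gradients.

The closest precedents for our meta-theorem treat a \emph{memoryless} transformation of the current measurement.
Fabian \cite{Fab} used its sign.
Anbar \cite{Anbar} and Abdelhamid \cite{Abd} showed that the best transformation is the score function of the errors, which is linear in the Gaussian case.
In \cite{CCSWH}, added noise is used to remove the bias of sign-based methods.
Our results allow an infinite, nonlinear memory.

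The proofs use several known devices: perturbed Lyapunov functions \cite{KY}, Gordin's martingale approximation \cite{Gor}, and local expansions of likelihood ratios \cite{LCY}.
The auxiliary sequence $\w_t$ of Section \ref{sec:meta} extends the change of variables used for SHB in \cite{LY,TV}.

\subsection{Contributions of the Paper}

Throughout, the objective is bounded below with a Lipschitz gradient, the gains $\al_t,c_t$ are deterministic and regular, and the errors are additive and do not depend on the query points.
\begin{itemize}
\item Suppose $\sum\al_t^2<\infty$ and $\sum\al_tc_t^2<\infty$.
Then ADAM, NADAM and RMSPROP, with $\beta_1^2<\beta_2<1$ and $\e>0$, minimize every function with the (KL') property of \cite{TV}, for all admissible errors, \emph{if and only if} $\sum\al_tc_t=\infty$ (Theorem \ref{thm:adam} and Corollary \ref{cor:iff}).
This is the negation of the third condition in \eqref{eq:kwb}.
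The iterates are not assumed to be bounded, and the errors need not be centered, symmetric, stationary or integrable.
\item For i.i.d.\ errors with a smooth symmetric density, and while the gradients stay bounded, an optimizer with a centered, asymptotically stationary, fading-memory response to noise reduces to Stochastic Gradient Descent (SGD) with step size $\al_tc_t$ (Theorem \ref{thm:meta}).
To leading order the optimizer enters through two matrices only.
Both are found by running it on a \emph{constant} objective.
\item For the same errors, and under the Polyak-{\L}ojasiewicz condition, ADAM with suitable gains converges almost surely at the rate $o(t^{-\la})$ for any given $\la<1/2$, and for any $\la<2/3$ if the Hessian is Lipschitz (Corollary \ref{cor:rate}).
\item For Gaussian errors, and full, single-coordinate or Bernoulli updating, SHB has the least asymptotic covariance among all these optimizers with the same scalar effective step size.
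ADAM is strictly worse, by an explicit factor (Theorem \ref{thm:opt}).
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:rep} fixes the setting and recalls the results that we need.
Section \ref{sec:adam} proves the convergence of ADAM.
Section \ref{sec:meta} contains the meta-theorem and its consequences.
Section \ref{sec:app} applies them to zero-order methods and makes the comparison with SHB.
Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} lists some open problems.

\section{Reprise of Relevant Results}\label{sec:rep}

\subsection{Standing Assumptions and Their Significance}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.
The letter $C$ denotes finite constants that do not depend on time indices and may change from line to line.
The initial guess $\bth_0\in\R^d$ is deterministic.
The following assumptions are always in force.
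\begin{enumerate}
\item[(S1)] $J:\R^d\to\R$ is $\mathcal C^1$ and $\gJ$ is $L$-Lipschitz.
\item[(S2)] $J$ is bounded below, and is normalized so that $\inf J=0$.
\item[(S3)] The sequences $\{\al_t\}$ and $\{c_t\}$ are \textbf{regular}: each is deterministic, positive and nonincreasing, tends to zero, and has ratios of consecutive terms that tend to one.
\end{enumerate}
Assumptions (S1) and (S2) give the standard bounds (Lemmas 1 and 2 of \cite{TV})
\begin{equation}\label{eq:desc}
J(\bth+\x)\le J(\bth)+\IP{\gJ(\bth)}{\x}+\tfrac L2|\x|^2,\qquad |\gJ(\bth)|^2\le2LJ(\bth).
\end{equation}
We write $e^{o(k)}$ for any deterministic factor that, for every $\delta>0$, is at most $C_\delta e^{\delta k}$, uniformly in the other time indices.
Thus (S3) gives $\al_{t-k}\le e^{o(k)}\al_t$ and $c_{t-k}\le e^{o(k)}c_t$.
We also put
\[
a_t:=\al_tc_t .
\]
Some statements use one of the following two properties, neither of which requires convexity.
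\begin{enumerate}
\item[(PL)] There is $k_0>0$ such that $|\gJ(\bth)|^2\ge k_0J(\bth)$ for all $\bth$.
\item[(KL')] $\inf\{|\gJ(\bth)|:\ r\le J(\bth)\le R\}>0$ whenever $0<r\le R<\infty$.
\end{enumerate}
The second is the Kurdyka-{\L}ojasiewicz type condition of \cite{TV}. It is implied by the first.

\subsection{Approximate Gradients and Types of Block Updating}

Let $\bD_t$ be i.i.d.\ and uniform on $\{-1,1\}^d$. Define
\[
S_t(\bth,\bD):=\frac{J(\bth+c_t\bD)-J(\bth-c_t\bD)}{2c_t}=\frac12\int_{-1}^1\IP{\gJ(\bth+xc_t\bD)}{\bD}\,dx .
\]
The integral form shows that $S_t$ is Lipschitz in $\bth$, uniformly in $t$, and that
\begin{equation}\label{eq:bias}
|S_t(\bth,\bD)-\IP{\gJ(\bth)}{\bD}|\le CB_t .
\end{equation}
Here one can always take $B_t=c_t$. One can take $B_t=c_t^2$ if $J$ has a Lipschitz Hessian, and $B_t=0$ if $J$ is quadratic.
The approximate gradient measured at $\bth_t$ (denoted by $\h_{t+1}$ in \cite{TV}) is the vector $\h_t$ with components
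\begin{equation}\label{eq:h}
h_{t,i}=m_{t,i}\,\Delta_{t,i}\left[S_t(\bth_t,\bD_t)+\frac{\xi_{t,i}}{c_t}\right].
\end{equation}
The error $\xi_{t,i}$ is half the difference of the errors in the two evaluations.
The masks $\m_t$ are i.i.d.\ and independent of $\{\bD_t\}$, and follow one of the four options of \cite{TV}.

\textbf{Option 1 (full update):} $m_{t,i}=1$ for all $i$.

\textbf{Option 2 (single coordinate):} $\m_t$ is $d$ times a uniformly chosen coordinate vector.

\textbf{Option 3 (multiple coordinates):} $\m_t$ is the average of a fixed number of independent masks of Option 2.

\textbf{Option 4 (Bernoulli):} the $m_{t,i}$ are independent, and equal $1/\rho$ with a fixed probability $\rho>0$ and $0$ otherwise.

In each case the $m_{t,i}$ are bounded, nonnegative and identically distributed, with mean one.
In particular $P(m_{t,i}\ge1)>0$.
We use two error models.
\begin{enumerate}
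\item[(E1)] The sequence $\{\bxi_t\}$ is independent of $\{(\bD_t,\m_t)\}$, and $\sup_tE|\bxi_t|^{\delta_0}<\infty$ for some $\delta_0\in(0,1]$.
\item[(E2)] In addition, the $\bxi_t$ are i.i.d. Their components are either all equal or independent, and have a common even, positive, $\mathcal C^2$ density $p$ such that
\[
\int\frac{p'(x)^2}{p(x)}\,dx<\infty,\qquad \sup_{|s|\le R}\int\frac{p''(x-s)^2}{p(x)}\,dx<\infty\quad\text{for every }R.
\]
\end{enumerate}
Model (E1) includes exact measurements and arbitrary bounded deterministic errors.
Model (E2) includes the Gaussian, logistic and Student laws, and in particular the Cauchy law.
Evenness is automatic if the two evaluations have i.i.d.\ errors.

\subsection{Relevant Convergence Results}

The SHB algorithm with step sizes $\eta_t$ and momentum $\mu\in[0,1)$ is
\begin{equation}\label{eq:shb}
\bth_{t+1}=\bth_t+\mu(\bth_t-\bth_{t-1})-\eta_t\h_t,\qquad \bth_{-1}=\bth_0 .
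\end{equation}
According to \cite{TV}, if the errors are centered with bounded variance, $J$ satisfies (KL'), and $(\eta_t,c_t)$ satisfy \eqref{eq:kwb}, then $J(\bth_t)\to0$ almost surely.
We use this only for comparison.
Our proofs rely on the next two results, where $E_t$ denotes conditional expectation given $\F_t$.

\begin{lemma}[Robbins-Siegmund \cite{RS}]\label{lem:rs}
Let $Y_t,f_t,f_t',q_t$ be nonnegative and $\F_t$-measurable, with $E_tY_{t+1}\le(1+f_t)Y_t+f_t'-q_t$.
Then, almost surely on the event $\{\sum(f_t+f_t')<\infty\}$, the sequence $Y_t$ has a finite limit and $\sum q_t<\infty$.
\end{lemma}

\begin{lemma}[{\cite[Section 3.2]{HH}}]\label{lem:clt}
For each $t$, let $\{X_{t,s}\}_s$ be a finite martingale difference sequence.
If $E\max_sX_{t,s}^2\to0$, and $\sum_sX_{t,s}^2$ tends in probability to a constant $V$, then $\sum_sX_{t,s}$ tends in law to $\mathcal N(0,V)$.
\end{lemma}

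\section{Convergence Theorem for the ADAM Algorithm}\label{sec:adam}

\subsection{Preliminaries}

We say that an algorithm is of \textbf{ADAM type} if $\bth_{t+1}=\bth_t-\al_t\ub_t$, where
\begin{equation}\label{eq:adam}
u_{t,i}=\frac{\sum_{j=0}^tb_{t,j}h_{t-j,i}}{\e_t+v_{t,i}},\qquad
v_{t,i}=\Big(\sum_{j=0}^t\beta_2^jh_{t-j,i}^2\Big)^{1/2},
\end{equation}
and the coefficients are deterministic and satisfy the following conditions.
\begin{itemize}
\item $0\le b_{t,j}\le C\beta_1^j$, where $\beta_1^2<\beta_2<1$ and $0^0=1$.
\item $b_{t,j}\to b_j$ as $t\to\infty$, and $b_0>0$.
\item $\e_t$ lies between two positive constants.
\end{itemize}
ADAM with its usual bias correction is the case
\[
b_{t,j}=\frac{(1-\beta_1)\beta_1^j}{(1-\beta_1^{t+1})k_t},\qquad \e_t=\frac{\e}{k_t},\qquad k_t=\Big(\frac{1-\beta_2}{1-\beta_2^{t+1}}\Big)^{1/2}.
\]
NADAM \cite{Doz} puts extra weight on $j=0$, and RMSPROP has $\beta_1=0$.
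Let $\bar\beta:=\beta_1/\sqrt{\beta_2}<1$.
Since $|h_{t-j,i}|\le\beta_2^{-j/2}v_{t,i}$,
\begin{equation}\label{eq:term}
\frac{b_{t,j}|h_{t-j,i}|}{\e_t+v_{t,i}}\le C\bar\beta^j,\qquad\text{and hence}\qquad |\ub_t|\le C .
\end{equation}

\subsection{Convergence Under Arbitrary Additive Errors}

\begin{theorem}\label{thm:adam}
Consider an algorithm of ADAM type with the approximate gradient \eqref{eq:h}, under any of Options 1--4.
Suppose (S1)--(S3) and (E1) hold, and
\begin{equation}\label{eq:sum}
\sum_t\al_t^2<\infty,\qquad \sum_t\al_tc_t^2<\infty .
\end{equation}
Then the following statements hold almost surely.
\begin{enumerate}
\item $J(\bth_t)$ has a finite limit, and $\{\gJ(\bth_t)\}$ is bounded.
\item If $\sum_t\al_tc_t=\infty$, then $\liminf_t|\gJ(\bth_t)|=0$.
\item If $\sum_t\al_tc_t=\infty$ and $J$ satisfies (KL'), then $J(\bth_t)\to0$ and $\gJ(\bth_t)\to\mathbf 0$.
\end{enumerate}
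\end{theorem}

Taken together, the conditions on the gains are exactly \eqref{eq:kwb} with $\al_t$ replaced by $\al_tc_t$.

\begin{proof}
The idea is to follow one measurement through all the later updates in which it appears.
Its contribution to each of them is $\Delta_{t,i}$ times an increasing function of the measured value.
Flipping $\Delta_{t,i}$ changes that value by about twice the partial derivative, whatever the error is.
Hence every contribution points downhill on average.
The later denominators also depend on $\Delta_{t,i}$ through the later iterates, and we first remove this dependence.

In this proof, $\F_t$ is generated by the \emph{entire} error sequence and by $(\bD_s,\m_s)$ for $s<t$.
Write $\g_t=\gJ(\bth_t)$.
By \eqref{eq:term}, for $s\le t$,
\begin{equation}\label{eq:move}
|\bth_t-\bth_s|+|\g_t-\g_s|\le C(t-s)\al_s .
\end{equation}

\emph{Step 1: Freezing the iterates.}
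For $s\le t$, define $v^s_{t,i}$ like $v_{t,i}$, but with $S_r(\bth_r,\bD_r)$ replaced by $S_r(\bth_s,\bD_r)$ for $s<r\le t$.
Since $v_{t,i}$ is a weighted Euclidean norm, \eqref{eq:move} gives $|v_{t,i}-v_{t,i}^s|\le C(t-s)\al_s$.
Put
\[
T_{t,s}:=b_{t,t-s}\sum_{i=1}^d\frac{g_{s,i}h_{s,i}}{\e_t+v^s_{t,i}} .
\]
As in \eqref{eq:term}, $|T_{t,s}|\le C\bar\beta^{t-s}|\g_s|$.
From \eqref{eq:term}, \eqref{eq:move}, (S3) and the lower bound on $\e_t$,
\begin{equation}\label{eq:freeze}
\Big|\IP{\g_t}{\ub_t}-\sum_{s\le t}T_{t,s}\Big|\le C\sum_{s\le t}\bar\beta^{t-s}(t-s)\al_s(1+|\g_s|)\le C\al_t(1+|\g_t|).
\end{equation}
Our Lyapunov function is
\[
Y_t:=1+J(\bth_t)-\sum_{s<t\le r}\al_rE_tT_{r,s}.
\]
The double sum is at most $C\al_t(1+|\g_t|)$ in absolute value.
By \eqref{eq:desc}, $Y_t$ is therefore within a factor of two of $1+J(\bth_t)$ beyond some deterministic time.
Moreover, by \eqref{eq:desc} and \eqref{eq:freeze},
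\begin{align}
E_tY_{t+1}-Y_t&=E_t\Big[J(\bth_{t+1})-J(\bth_t)+\al_t\sum_{s\le t}T_{t,s}\Big]-\sum_{r\ge t}\al_rE_tT_{r,t}\notag\\
&\le C\al_t^2(1+|\g_t|)-\sum_{r\ge t}\al_rE_tT_{r,t}.\label{eq:Y}
\end{align}

\emph{Step 2: Flipping one sign.}
Fix $r\ge t$ and $i$, and condition on all errors, masks and perturbation components except $\Delta_{t,i}$.
Write $m=m_{t,i}$ and $y=S_t(\bth_t,\bD_t)+\xi_{t,i}/c_t$.
The $i$-th term of $T_{r,t}$ is $b_{r,r-t}\,g_{t,i}\Delta_{t,i}\,\phi(y)$, where
\[
\phi(y)=\frac{my}{\e_r+V(y)},\qquad V(y)=(A+\beta_2^{r-t}m^2y^2)^{1/2}.
\]
Because the iterates are frozen, $A\ge0$ does not depend on $\Delta_{t,i}$.
We have $\phi'=m(\e_r+A/V)/(\e_r+V)^2$.
The Cauchy-Schwarz inequality and $A\le V^2$ now give
\begin{equation}\label{eq:phi}
\frac{m(\e_r+\sqrt A)^2}{(\e_r+V(y))^3}\le\phi'(y)\le\frac{m}{\e_r}.
\end{equation}
Let $y_\pm$ be the values of $y$ when $\Delta_{t,i}=\pm1$.
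By \eqref{eq:bias}, $(y_+-y_-)/2=g_{t,i}+e$ with $|e|\le Cc_t$.
Let $\bar\phi'$ be the mean of $\phi'$ between $y_-$ and $y_+$.
The average of $g_{t,i}\Delta_{t,i}\phi(y)$ over the two signs is
\[
g_{t,i}(g_{t,i}+e)\,\bar\phi'\ \ge\ \tfrac12g_{t,i}^2\bar\phi'-Cc_t^2 .
\]
For $r>t$ we conclude only that $E_tT_{r,t}\ge-C\beta_1^{r-t}c_t^2$.

For $r=t\ge1$ we have $A=\beta_2v_{t-1,i}^2$. Define
\begin{gather*}
N_{t,i}:=1+v_{t,i},\qquad Q_{t,i}:=1+|\g_t|+|\xi_{t,i}|/c_t,\\
X_t:=\sum_{i=1}^d\Big[\log(1+c_tN_{t-1,i})+3\log\Big(1+\frac{Q_{t,i}}{N_{t-1,i}}\Big)\Big].
\end{gather*}
Then $X_t$ is $\F_t$-measurable.
Since $|y_\pm|\le CQ_{t,i}$, the lower bound in \eqref{eq:phi} gives
\[
\bar\phi'\ge\frac{m\,N_{t-1,i}^2}{C(N_{t-1,i}+Q_{t,i})^3}\ge\frac mC\,c_te^{-X_t}.
\]
Recall that $E_tm=1$ and $b_{t,0}\to b_0>0$. For large $t$, \eqref{eq:Y} becomes
\begin{equation}\label{eq:Y2}
E_tY_{t+1}\le(1+C\al_t^2)Y_t+C\al_tc_t^2-C^{-1}a_te^{-X_t}|\g_t|^2 .
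\end{equation}
By Lemma \ref{lem:rs}, almost surely $Y_t$ converges and
\begin{equation}\label{eq:fin}
\sum_ta_te^{-X_t}|\g_t|^2<\infty .
\end{equation}
Thus $J(\bth_t)$ and $\g_t$ are bounded, and $Y_t-1-J(\bth_t)\to0$. This proves Item 1.
Taking expectations in \eqref{eq:Y2} also shows that $\sup_tE|\g_t|^2<\infty$.

\emph{Step 3: The denominators cannot stall the algorithm.}
Suppose $\sum a_t=\infty$. We show that $\sum a_te^{-X_t}=\infty$ almost surely.
Fix $i$ and drop it from the notation.
Since $c_t$ is nonincreasing,
\[
c_tN_t\le C\sum_{j=0}^t\beta_2^{j/2}\,(1+|\g_{t-j}|+|\bxi_{t-j}|).
\]
The right side has a bounded moment of order $\delta_0$. Therefore
\begin{equation}\label{eq:log}
E\log(1+c_tN_t)\le C,\qquad E\log(1+c_tN_{t-1})\le C .
\end{equation}
We always have $N_t\ge\sqrt{\beta_2}\,N_{t-1}$.
On the event $\{m_t\ge1\}$ we also have $Q_t\le C(1+|\g_t|)N_t$.
So, whether or not this event occurs,
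\[
1_{\{m_t\ge1\}}\log(1+Q_t/N_{t-1})\le\log(N_t/N_{t-1})+\log\big(C(1+|\g_t|)\big).
\]
The event is independent of $\F_t$ and has a fixed positive probability.
Let $x_t:=E\log(c_tN_t)$. As $c_{t-1}/c_t$ is bounded, we obtain
\[
P(m_0\ge1)\,E\log(1+Q_t/N_{t-1})\le x_t-x_{t-1}+C .
\]
Now $x_t\le C$ by \eqref{eq:log}, and $a_t$ is nonincreasing. Summation by parts gives
\[
\sum_{t=1}^Ta_t(x_t-x_{t-1})=a_Tx_T-a_1x_0+\sum_{t=1}^{T-1}(a_t-a_{t+1})x_t\le C .
\]
Hence the weighted averages $\bar X_T:=\sum_{t=1}^Ta_tX_t/\sum_{t=1}^Ta_t$ have bounded expectations.
By Fatou's lemma, $\liminf_T\bar X_T<\infty$ almost surely.
By Jensen's inequality, $\sum_{t=1}^Ta_te^{-X_t}\ge e^{-\bar X_T}\sum_{t=1}^Ta_t$, and the right side is unbounded.

Together with \eqref{eq:fin}, this proves Item 2.
Under (KL'), a positive limit of $J(\bth_t)$ would keep $|\g_t|$ away from zero.
So the limit is zero, and \eqref{eq:desc} completes the proof of Item 3.
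\end{proof}

\section{A Meta-Theorem for Fading-Memory Optimizers}\label{sec:meta}

The preceding proof uses the form of \eqref{eq:adam}.
We now give an argument that uses no formula for the optimizer.
The rescaled measurement
\[
\z_t:=c_t\h_t
\]
consists of noise of fixed size and a signal of size $c_t$.
The signal can be treated as a small change in the \emph{law} of the input.
The mean output of any rule, continuous or not, is linear in that law.

\subsection{Types of Measurements and Optimizers Considered}

An \textbf{optimizer} is a sequence of Borel maps $\Phi_t$, used in the iteration
\begin{equation}\label{eq:opt}
\bth_{t+1}=\bth_t-\al_t\ub_t,\qquad \ub_t=\Phi_t(\z_0,\dots,\z_t).
\end{equation}
From now on $\F_t=\sigma(\z_0,\dots,\z_{t-1})$.
We assume the following about the measurements.
Lemma \ref{lem:H} below verifies it for \eqref{eq:h} under (E2).
\begin{enumerate}
\item[(H)] Given $\F_t$, the input $\z_t$ has a density $\ell_t(\bth_t,\cdot)$ with respect to a fixed probability measure $\nu$ on $\R^d$.
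There are a centered function $\Psi\in L^2(\nu;\R^d)$ and a sequence $\{B_t\}$, regular or identically zero, such that for every $G<\infty$
\[
\big\|\ell_t(\bth,\cdot)-1-c_t\IP{\gJ(\bth)}{\Psi}\big\|_{L^2(\nu)}\le C_G\,c_t\big(B_t+c_t|\gJ(\bth)|\big)\quad\text{whenever }|\gJ(\bth)|\le G .
\]
\end{enumerate}
Let $P^0$ be the law under which the $\z_t$, $t\in\mathbb Z$, are i.i.d.\ with law $\nu$.
This is ``pure noise''; for \eqref{eq:h}, it is the input produced by a constant objective.
All assumptions on the optimizer refer to $P^0$.
\begin{enumerate}
\item[(O1)] $E^0\ub_t=\mathbf 0$ for all $t$.
\item[(O2)] For every $q<\infty$ there are $C$ and $\la<1$ such that, for $0\le k\le t$,
\[
\big\|\ub_t-E^0(\ub_t\mid\z_{t-k+1},\dots,\z_t)\big\|_{L^q(P^0)}\le C\la^k .
\]
\item[(O3)] As $t\to\infty$, $\Phi_t(\z_{-t},\dots,\z_0)$ converges in $L^2(P^0)$ to a limit $\bar\ub_0$.
\end{enumerate}
For $k=0$, (O2) says that $\ub_t$ has bounded moments, so the convergence in (O3) holds in every $L^q$.
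Let $\bar\ub_j$ be $\bar\ub_0$ shifted by $j$ steps.
The \textbf{gain} and the \textbf{noise covariance} of the optimizer are
\begin{equation}\label{eq:KG}
K:=\sum_{j\ge0}E^0\big[\bar\ub_j\Psi(\z_0)^\top\big],\qquad \Gamma:=\sum_{j\in\mathbb Z}E^0\big[\bar\ub_j\bar\ub_0^\top\big].
\end{equation}
Following Gordin \cite{Gor}, define the stationary martingale differences
\[
\bar\n_r:=\sum_{t\ge r}\big[E^0(\bar\ub_t\mid\z_s,\,s\le r)-E^0(\bar\ub_t\mid\z_s,\,s<r)\big].
\]
All three series converge geometrically by (O2).
The partial sums of $\bar\ub_t-\bar\n_t$ telescope, and are bounded in $L^2$. Consequently
\begin{equation}\label{eq:KG2}
K=E^0\big[\bar\n_0\Psi(\z_0)^\top\big],\qquad \Gamma=E^0\big[\bar\n_0\bar\n_0^\top\big].
\end{equation}

These assumptions say nothing about large signals, so we truncate.
Fix $G$ and put
\[
\chi(\bth):=\min\{1,(G+2-|\gJ(\bth)|)_+\},\qquad \g(\bth):=\chi(\bth)\gJ(\bth).
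\]
The field $\g$ is bounded and Lipschitz.
The \textbf{truncated run} is \eqref{eq:opt} with $\ell_t$ replaced by the density $1+\chi(\bth)(\ell_t-1)$.
It satisfies the bound in (H) for all $\bth$, with $\g$ in place of $\gJ$.
The laws of the original and truncated runs agree on the event $\Omega_G:=\{\sup_t|\gJ(\bth_t)|\le G\}$.
We write $\Omega_b:=\bigcup_G\Omega_G$.
If $\gJ$ is bounded and $G$ is large, the two runs coincide.

\subsection{The Meta-Theorem}

\begin{theorem}\label{thm:meta}
Suppose (S1)--(S3), (H) and (O1)--(O3) hold.
For the truncated run there are $\F_t$-measurable $\w_t,\x_t,R_t$, and $\F_{t+1}$-measurable $\n_t$ with $E_t\n_t=\mathbf 0$, such that
\begin{equation}\label{eq:sgd}
\w_{t+1}=\w_t-a_t\big[K\g(\w_t)+\x_t\big]-\al_t\n_t ,
\end{equation}
and the following hold for every $q<\infty$.
\begin{enumerate}
\item $\|\w_t-\bth_t\|_q\le C\al_t$ and $\|\n_t\|_q\le C$.
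\item $|\x_t|\le\delta_t|\g(\w_t)|+R_t$, where $\delta_t\to0$ is deterministic and $\|R_t\|_q\le C(B_t+\al_t)$.
\item If real numbers $\pi_{t,s}$ satisfy $\sup_t\sum_s|\pi_{t,s}|<\infty$ and $\sup_s|\pi_{t,s}|\to0$, then
$\sum_s\pi_{t,s}(\n_s\n_s^\top-\Gamma)\to0$ in $L^1$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We split $\ub_t$ into pieces that depend on finite windows of inputs, and on each window we compare the true law with pure noise.
In this proof $\ell_t$ is the truncated density, and $\la<1$ may change from line to line and depend on $q$.

\emph{Step 1: Windows and moments.}
For $0\le s\le t$, let
\[
D_{t,s}:=E^0(\ub_t\mid\z_s,\dots,\z_t)-E^0(\ub_t\mid\z_{s+1},\dots,\z_t).
\]
Then $\ub_t=\sum_{s\le t}D_{t,s}$, $E^0D_{t,s}=\mathbf 0$, and $\|D_{t,s}\|_{L^q(P^0)}\le C\la^{t-s}$.
Let $P$ be the law of the truncated run.
Let $P^s$ agree with $P$ on $\F_s$, and have pure noise as input from time $s$ on.
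Put $\Lambda_{s,r}:=\prod_{j=s}^{r-1}\ell_j(\bth_j,\z_j)$, which is the density of $P$ with respect to $P^s$ on $\F_r$.
By (H), $\|\ell_j(\bth,\cdot)-1\|_{L^2(\nu)}\le Cc_j$. Since $c_j\to0$,
\begin{equation}\label{eq:chi}
E^s(\Lambda_{s,r}^2\mid\F_s)\le\prod_{j=s}^{r-1}(1+Cc_j^2)=e^{o(r-s)} .
\end{equation}
By the Cauchy-Schwarz inequality, any function $F$ of $\z_s,\dots,\z_t$ satisfies
\begin{equation}\label{eq:com}
\|F\|_{L^q(P)}\le e^{o(t-s)}\|F\|_{L^{2q}(P^0)} .
\end{equation}
The same holds with any $P^r$ in place of $P$, since some densities are then replaced by one.
Thus, under $P$ and under every $P^r$,
\begin{equation}\label{eq:mom}
\|D_{t,s}\|_q\le C\la^{t-s},\qquad \|\ub_t\|_q\le C,\qquad \|\bth_t-\bth_s\|_q\le C(t-s)\al_s .
\end{equation}

\emph{Step 2: The change of variables.}
Define, for $r\le t$,
\[
\pb_t:=\sum_{s\le t}E_sD_{t,s},\qquad M_{t,r}:=\sum_{s\le r}(E_{r+1}-E_r)D_{t,s}.
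\]
Then $\ub_t=\pb_t+\sum_{r\le t}M_{t,r}$ and $\|M_{t,r}\|_q\le C\la^{t-r}$. Put
\[
\n_r:=\sum_{t\ge r}\frac{\al_t}{\al_r}M_{t,r},\qquad \w_t:=\bth_t-\sum_{r<t\le j}\al_jM_{j,r}.
\]
Item 1 follows, and
\[
\w_{t+1}-\w_t=-\al_t\ub_t-\sum_{j>t}\al_jM_{j,t}+\al_t\sum_{r<t}M_{t,r}=-\al_t(\pb_t+\n_t).
\]
This is \eqref{eq:sgd}, with $\x_t:=\pb_t/c_t-K\g(\w_t)$.

\emph{Step 3: The drift.}
Fix $s\le t$, and let $k=t-s$.
Write $[\,\cdot\,]$ for the conditional $L^2$ norm given $\F_s$ under $P^s$.
Abbreviate $\ell_r=\ell_r(\bth_r,\z_r)$ and $\Lambda_r=\Lambda_{s,r}$, and let $\varrho:=\sum_{r=s}^t[\bth_r-\bth_s]$.
By \eqref{eq:mom}, $\|\varrho\|_q\le e^{o(k)}\al_t$.
For $s\le r\le t$, (H) and the Lipschitz continuity of $\g$ give
\begin{align}
\big[\ell_r-1-c_r\IP{\g(\bth_s)}{\Psi(\z_r)}\big]&\le Cc_r\big(B_r+c_r|\g(\bth_s)|+\varrho\big),\label{eq:l1}\\
[\ell_r-1]&\le Cc_r\big(|\g(\bth_s)|+B_r+\varrho\big).\notag
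\end{align}
Next,
\begin{equation}\label{eq:l2}
\Lambda_{r+1}-\Lambda_r=(\ell_r-1)+(\Lambda_r-1)(\ell_r-1),\qquad \big[(\Lambda_r-1)(\ell_r-1)\big]\le Cc_r[\Lambda_r-1],
\end{equation}
where the inequality follows by conditioning on $\F_r$.
Hence $[\Lambda_{r+1}-1]\le(1+Cc_r)[\Lambda_r-1]+[\ell_r-1]$. Starting from $\Lambda_s=1$, this gives
\[
[\Lambda_r-1]\le e^{o(k)}c_t\big(|\g(\bth_s)|+B_t+\varrho\big).
\]
Summing \eqref{eq:l2} over $r$ and using \eqref{eq:l1}, we get
\[
\Big[\Lambda_{t+1}-1-\sum_{r=s}^tc_r\IP{\g(\bth_s)}{\Psi(\z_r)}\Big]\le e^{o(k)}c_t\big(B_t+c_t|\g(\bth_s)|+\varrho\big).
\]
Under $P^s$, the piece $D_{t,s}$ is centered and independent of $\F_s$.
So $E_sD_{t,s}=E^s\big(D_{t,s}(\Lambda_{t+1}-1)\mid\F_s\big)$, and the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:drift}
\Big|E_sD_{t,s}-\sum_{r=s}^tc_rE^0\big(D_{t,s}\Psi(\z_r)^\top\big)\g(\bth_s)\Big|\le C\la^kc_t\big(B_t+c_t|\g(\bth_s)|+\varrho\big).
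\end{equation}
We may replace $\g(\bth_s)$ by $\g(\w_t)$ on both sides if we add $|\w_t-\bth_s|$ to $\varrho$.
This term also has $L^q$ norm at most $e^{o(k)}\al_t$.
We may also extend the sum over $r$ to $0\le r\le t$, because the added terms vanish.
Summing over $s$ now gives
\[
|\pb_t-c_tK_t\g(\w_t)|\le c_t\big(Cc_t|\g(\w_t)|+R_t\big),\qquad K_t:=\sum_{r\le t}\frac{c_r}{c_t}E^0\big(\ub_t\Psi(\z_r)^\top\big),
\]
where $R_t$ is $\F_t$-measurable and $\|R_t\|_q\le C(B_t+\al_t)$.
By (O2) and (S3), the term of $K_t$ with index $r$ is at most $C\la^{t-r}$ in norm.
By (O3) and dominated convergence, $K_t\to K$. This proves Item 2.

\emph{Step 4: The covariance.}
Fix $k$.
In the double series that defines $\n_r$, keep only the terms with $r-k\le s\le r\le t\le r+k$.
By \eqref{eq:mom}, the error is at most $C\la^k$ in $L^2$.
In each remaining term, replace $E_j$, for $j\in\{r,r+1\}$, by $E^0(\cdot\mid\F_j)$. The resulting change is bounded using
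\[
|E_jD_{t,s}-E^0(D_{t,s}\mid\F_j)|^2\le E^0(|D_{t,s}|^2\mid\F_j)\;E^j\big((\Lambda_{j,t+1}-1)^2\mid\F_j\big).
\]
It tends to zero in $L^2(P)$ as $r\to\infty$, by \eqref{eq:chi} and \eqref{eq:com}.
We are left with a function $f_{r,k}(\z_{r-k},\dots,\z_r)$.
By (O3) and (S3), $f_{r,k}$ converges in $L^4(\nu^{k+1})$ as $r\to\infty$ to a function $f_k$, which is the corresponding truncation of $\bar\n_0$.
Given $\F_{r-k}$, the density of $(\z_{r-k},\dots,\z_r)$ tends to one in $L^2(\nu^{k+1})$, uniformly, by \eqref{eq:chi}.
Hence $E_{r-k}(f_{r,k}f_{r,k}^\top)\to E^0(f_kf_k^\top)$ uniformly. In view of \eqref{eq:KG2},
\[
\lim_{k\to\infty}\limsup_{r\to\infty}\big\|E_{r-k}(\n_r\n_r^\top)-\Gamma\big\|_1=0 .
\]
The entries of $\n_r\n_r^\top-E_{r-k}(\n_r\n_r^\top)$ have bounded variance and are uncorrelated at lags greater than $k$.
Their sum with weights $\pi_{t,r}$ therefore has second moment at most $C(k+1)\sum_r\pi_{t,r}^2$, which tends to zero.
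Letting $t\to\infty$ and then $k\to\infty$ proves Item 3.
\end{proof}

\subsection{Convergence, Rates and the Limit Law}

\begin{theorem}\label{thm:conv}
Suppose the hypotheses of Theorem \ref{thm:meta} hold, and $\sum\al_t^2<\infty$.
The following statements concern the original run.
\begin{enumerate}
\item If $\sum\al_tc_t<\infty$, then $\bth_t$ converges almost surely on $\Omega_b$.
If in addition $\sum c_t^2B_t^2<\infty$ and $\Gamma\ne0$, then $P(\bth_t\to\bth^*)=0$ for each stationary point $\bth^*$ of $J$.
\item Suppose that $K+K^\top$ is positive definite, $\sum\al_tc_t=\infty$, and $\sum\al_tc_tB_t^2<\infty$.
Then, almost surely on $\Omega_b$, $J(\bth_t)$ converges and $\gJ(\bth_t)\to\mathbf 0$.
Under (KL'), the limit of $J(\bth_t)$ is zero.
\item Suppose that, in addition to the hypotheses of Item 2, (PL) holds, $t\al_tc_t\to\infty$, and $\la>0$ satisfies
$\sum t^\la(\al_t^2+\al_tc_tB_t^2)<\infty$.
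Then $J(\bth_t)=o(t^{-\la})$ almost surely on $\Omega_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat the truncated run on $\Omega_G$, for each integer $G$.
Note that $\{\bth_t\to\bth^*\}\subseteq\Omega_b$.
Since $\sum\al_t^2<\infty$, almost surely $\w_t-\bth_t\to\mathbf 0$ and $\sum\al_t\n_t$ converges.

We begin with Item 1.
We have $E\sum a_t|K\g(\w_t)+\x_t|<\infty$, so $\w_t$ converges.
For the second assertion, let $A=\{\w_t\to\bth^*\}$, and define
\[
\sigma_t^2:=\sum_{s\ge t}\al_s^2,\qquad T_t:=\frac1{\sigma_t}\sum_{s\ge t}\al_s\n_s,\qquad W_t:=\frac{\w_t-\bth^*}{\sigma_t}.
\]
By the Cauchy-Schwarz inequality, $E\sum_{s\ge t}a_sR_s=o(\sigma_t)$.
Also $|\g(\w)|\le L|\w-\bth^*|$.
Summing \eqref{eq:sgd} from $r\ge t$ to infinity shows that, on $A$,
\[
\Big|\w_r-\bth^*-\sum_{s\ge r}\al_s\n_s\Big|\le C\Big(\sum_{s\ge t}a_s\Big)\sup_{s\ge t}|\w_s-\bth^*|+\sum_{s\ge t}a_sR_s .
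\]
Take the supremum over $r\ge t$, and apply Doob's inequality.
It follows that $\sup_{s\ge t}|\w_s-\bth^*|/\sigma_t$ is bounded in probability on $A$.
The case $r=t$ then shows that $1_A(W_t-T_t)\to\mathbf 0$ in probability.

So on $A$ the past predicts the future noise, and we show that this forces $P(A)=0$.
Burkholder's inequality gives $E|T_t|^4\le C$.
Since $\al_t/\sigma_t\to0$ by (S3), Item 3 of Theorem \ref{thm:meta} gives $E_t|T_t|^2\to\operatorname{tr}\Gamma$ in $L^1$.
Since $P(A\mid\F_t)\to1_A$ in $L^2$, we obtain $E(1_A|T_t|^2)\to P(A)\operatorname{tr}\Gamma$.
Let $\Pi_R$ be the projection onto the ball of radius $R$.
In the same way, $E_tT_t=\mathbf 0$ gives $E(1_A\IP{\Pi_RW_t}{T_t})\to0$, and hence $E(1_A\IP{\Pi_RT_t}{T_t})\to0$.
But $|T_t|^2\le\IP{\Pi_RT_t}{T_t}+|T_t|^4/R^2$.
Thus $P(A)\operatorname{tr}\Gamma\le C/R^2$ for every $R$, and $P(A)=0$.

Next we prove Item 2.
By \eqref{eq:desc}, \eqref{eq:sgd} and Young's inequality, there is $\vartheta>0$ such that, for large $t$,
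\begin{equation}\label{eq:Jw}
E_tJ(\w_{t+1})\le J(\w_t)-\vartheta a_t|\gJ(\w_t)|^2+f_t+f_t' .
\end{equation}
Here $f_t=Ca_tR_t^2+C\al_t^2(1+R_t^2+E_t|\n_t|^2)$, and $f_t'\ge0$ is $\F_t$-measurable and vanishes when $\chi(\w_t)=1$.
We have $Ef_t\le C(\al_t^2+a_tB_t^2)$, and on $\Omega_G$ only finitely many $f'_t$ are nonzero.
By Lemma \ref{lem:rs}, on $\Omega_G$, $J(\w_t)$ converges and $\sum a_t|\gJ(\w_t)|^2<\infty$.

Also $\sum a_tR_t^2<\infty$ almost surely.
Hence, over a late stretch of time on which the $a_t$ add up to at most $\zeta$, the sequence $\w_t$ moves by at most $C\zeta+o(1)$.
Suppose $|\gJ(\w_t)|>2\delta$ infinitely often.
For small $\zeta$, there are then infinitely many disjoint stretches on which $|\gJ(\w_t)|>\delta$ and the $a_t$ add up to at least $\zeta/2$.
This is a contradiction, so $\gJ(\w_t)\to\mathbf 0$.
The conclusions pass from $\w_t$ to $\bth_t$, and (KL') identifies the limit.

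For Item 3, put $Y_t=t^\la J(\w_t)$.
By \eqref{eq:Jw}, (PL) and $ta_t\to\infty$, for large $t$,
\[
E_tY_{t+1}\le(1-\tfrac12\vartheta k_0a_t)Y_t+(t+1)^\la(f_t+f_t').
\]
By Lemma \ref{lem:rs}, on $\Omega_G$, $Y_t$ converges and $\sum a_tY_t<\infty$. So $Y_t\to0$.
Finally, \eqref{eq:desc} gives $J(\bth_t)\le2J(\w_t)+L|\bth_t-\w_t|^2$, and $\sum t^\la E|\bth_t-\w_t|^2<\infty$.
\end{proof}

\begin{theorem}\label{thm:clt}
Suppose the hypotheses of Theorem \ref{thm:meta} hold, and $K+K^\top$ is positive definite.
Let $\al_t=\al_0(t+1)^{-\varphi}$ and $c_t=c_0(t+1)^{-\gamma}$, where $\varphi>1/2$, $\gamma>0$ and $\varphi+\gamma<1$, and suppose $B_t^2=o(\al_t/c_t)$.
Suppose that $\bth_t$ converges almost surely to a stationary point $\bth^*$, at which $J$ has a positive definite Hessian $H$.
Then $\sqrt{c_t/\al_t}\,(\bth_t-\bth^*)$ tends in law to $\mathcal N(\mathbf 0,\Sigma)$, where
\begin{equation}\label{eq:Sig}
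\Sigma=\int_0^\infty e^{-xKH}\,\Gamma\,e^{-xHK^\top}dx .
\end{equation}
\end{theorem}

\begin{proof}
Consider the truncated run, and put $\tau_t=\al_t/c_t$.
Then $\al_t^2=a_t\tau_t$ and $\tau_{t+1}/\tau_t=1+o(a_t)$.
In the norm $|\x|_H=\IP{\x}{H\x}^{1/2}$, the matrix $I-a_tKH$ has norm at most $1-2\vartheta a_t$ for large $t$, for some $\vartheta>0$.
Let $\y_0=\mathbf 0$ and $\y_{t+1}=(I-a_tKH)\y_t-\al_t\n_t$.
Then
\[
\frac{\y_t}{\sqrt{\tau_t}}=-\sum_{s<t}A_{t,s}\n_s,\qquad A_{t,s}:=\frac{\al_s}{\sqrt{\tau_t}}\prod_{s<r<t}(I-a_rKH),
\]
and $|A_{t,s}|^2\le Ca_s\exp(-\vartheta\sum_{s<r<t}a_r)$.
Thus $\sum_s|A_{t,s}|^2$ is bounded, and $\max_s|A_{t,s}|\to0$.
Moreover $\sum_sA_{t,s}\Gamma A_{t,s}^\top$ is asymptotically a Riemann sum for \eqref{eq:Sig}.
We apply Lemma \ref{lem:clt} to linear functionals of this sum.
Its two conditions follow from the bound on $\|\n_s\|_4$ and from Item 3 of Theorem \ref{thm:meta}.
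So $\y_t/\sqrt{\tau_t}$ tends in law to $\mathcal N(\mathbf 0,\Sigma)$. Also $E|\y_t|\le C\sqrt{\tau_t}$.

Let $\eb_t=\w_t-\bth^*-\y_t$, and fix a small $\delta>0$.
On the event $\{\w_t\to\bth^*\}$, for all large $t$,
\[
|\eb_{t+1}|_H\le(1-\vartheta a_t)|\eb_t|_H+a_t(\delta|\y_t|+CR_t).
\]
On iterating this inequality, the initial term contributes $o(\sqrt{\tau_t})$.
The remaining terms are at most $\sum_{s<t}\exp(-\vartheta\sum_{s<r<t}a_r)\,a_s(\delta|\y_s|+CR_s)$.
Since $B_s+\al_s=o(\sqrt{\tau_s})$, this sum has expectation at most $(C\delta+o(1))\sqrt{\tau_t}$.
Hence $\eb_t/\sqrt{\tau_t}\to\mathbf 0$ in probability on the event in question.
Also $(\w_t-\bth_t)/\sqrt{\tau_t}\to\mathbf 0$ in $L^1$.
Finally, the truncated run agrees with the original one, and converges to $\bth^*$, on $\Omega_G$.
Since $P(\Omega_G)\to1$ as $G\to\infty$, the theorem follows.
\end{proof}

\section{Application to Zero-Order Methods}\label{sec:app}

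\subsection{Verification of the Hypotheses}

Under (E2), write $\psi=-p'/p$, which is an odd function.
Put $\bar\psi(\bxi)=\psi(\xi_1)$ if the components of $\bxi$ are equal, and $\bar\psi(\bxi)=\sum_i\psi(\xi_i)$ if they are independent.

\begin{lemma}\label{lem:H}
Under (E2) and any of Options 1--4, the approximate gradient \eqref{eq:h} satisfies (H), with $B_t$ as in \eqref{eq:bias}.
Here $\nu$ is the law of the vector $\z$ with $z_i=m_i\Delta_i\xi_i$, and $\Psi(\z)=E(\bD\,\bar\psi(\bxi)\mid\z)$.
\end{lemma}

\begin{proof}
The input $\z_t$ is a fixed function of $\bD$, $\m$ and the numbers $s+\xi_i$, where $s=c_tS_t(\bth,\bD)$.
If $|\gJ(\bth)|\le G$, then $s$ is bounded.
By Taylor's formula and (E2),
\[
\|p(\cdot-s)/p-1-s\psi\|_{L^2(p)}\le Cs^2 .
\]
So the likelihood ratio of these data with respect to the case $s=0$ is $1+s\bar\psi$, up to an error $Cs^2$ in $L^2$.
For independent components this follows by multiplying $d$ independent factors.
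By \eqref{eq:bias}, both $|s-c_t\IP{\gJ(\bth)}{\bD}|$ and $s^2$ are at most $C_Gc_t(B_t+c_t|\gJ(\bth)|)$.
The density of $\z_t$ is the conditional expectation of the likelihood ratio given $\z$, and conditioning does not increase $L^2$ norms.
\end{proof}

The last step is all that is needed to handle block updating, whatever the optimizer.

By a \textbf{sign-momentum} rule we mean $u_{t,i}=\operatorname{sign}(\sum_{j\le t}b_jh_{t-j,i})$, where $\operatorname{sign}(0)=0$ and $C^{-1}\beta^j\le b_j\le C\beta^j$ for some $\beta\in(0,1)$.
This covers Signum \cite{Ber}, and Lion \cite{Lion} without weight decay.

\begin{lemma}\label{lem:O}
In the setting of Lemma \ref{lem:H}, algorithms of ADAM type and sign-momentum rules satisfy (O1)--(O3).
For each of them, $K=\kappa I$ with $\kappa>0$, and $\Gamma$ is a positive multiple of $I$.
\end{lemma}

\begin{proof}
The rules are odd and $\nu$ is symmetric, which gives (O1).
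We work under $P^0$, fix a component, and drop its index.
After multiplication by $c_t$, the input $h_{t-j}$ becomes $\gamma_{t,j}z_{t-j}$, where $\gamma_{t,j}=c_t/c_{t-j}$, and $\e_t$ becomes $\e_tc_t$.
Note that $\gamma_{t,j}\le1$, $1/\gamma_{t,j}=e^{o(j)}$, and $\gamma_{t,j}\to1$ as $t\to\infty$.
Let $\hat u_{t,k}$ be the output when the inputs with $j\ge k$ are set to zero.
For fixed $k$, this function of $k$ inputs converges almost everywhere as $t\to\infty$.
The rules are bounded, so (O2) and (O3) both follow if $E^0|u_t-\hat u_{t,k}|\le C\la^k$.
Below, ``with high probability'' means outside an event of probability $C\la^k$.

For ADAM, let $\hat v^2$ and $\check v^2$ be the parts of $\sum_j\beta_2^j\gamma_{t,j}^2z_{t-j}^2$ with $j<k$ and $j\ge k$.
By \eqref{eq:term},
\[
|u_t-\hat u_{t,k}|\le C\bar\beta^k+C\min\{1,\check v/\hat v\},
\]
where the minimum is read as one if $\hat v=0$.
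Since $E^0\check v^{\delta_0}\le C\beta_2^{k\delta_0/2}$, we have $\check v\le\beta_2^{k/3}$ with high probability.
Also with high probability, $|z_{t-j}|\ge1$ for some $j\le k/4$. In that case $\hat v\ge\beta_2^{k/4}$, provided $k$ is large.
This gives the required bound.

For the sign rule, the terms with $j\ge k$ add up to at most $\beta^{k/2}$ in absolute value, with high probability.
Also with high probability, $m_{t-j}\ge1$ for some $j\le k/4$.
The density $p$ is bounded, because $p'$ is integrable.
So, given such masks, the sum of the terms with $j<k$ has a density bounded by $C\beta^{-k/3}$.
It therefore exceeds $\beta^{k/2}$ in absolute value with high probability, and then $u_t=\hat u_{t,k}$.

Reversing all the signs $\Delta_{t,i}$, for one $i$, reverses the $i$-th component of the output and no other.
Hence $\Gamma$ is diagonal, and by symmetry it is a multiple of $I$.
Let $X=\Delta_{0,i}\xi_{0,i}$, which has density $p$.
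The formula for $\Psi$ gives $K=\kappa I$ with $\kappa=\sum_{j\ge0}E^0[\bar u_j\psi(X)]$.
For bounded nondecreasing $f$,
\[
E[f(X)\psi(X)]=\int p\,df\ge0,
\]
and the inequality is strict unless $f$ is constant.
For the sign rule, $\bar u_j$ is nondecreasing in $X$.
For ADAM,
\begin{equation}\label{eq:ubar}
\bar u_j=\sum_{l\ge0}\frac{b_lz_{j-l}}{\bar v_j},\qquad \bar v_j^2=\sum_{l\ge0}\beta_2^lz_{j-l}^2 .
\end{equation}
The term with $l=j$ is nondecreasing in $X$. The other terms are even in $X$, and contribute nothing.
In both cases the nondecreasing function for $j=0$ is not constant when $m_0>0$.
Thus $\kappa>0$, and $\Gamma\ne0$ by \eqref{eq:KG2}.
\end{proof}

\subsection{The Exact Step Size Condition for ADAM}

\begin{corollary}\label{cor:iff}
Consider an algorithm of ADAM type with the approximate gradient \eqref{eq:h}, under any of Options 1--4.
Suppose the gains satisfy (S3) and \eqref{eq:sum}.
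\begin{enumerate}
\item Suppose $\sum\al_tc_t<\infty$, $J$ is a strongly convex quadratic, and (E2) holds.
Then, from every initial guess, $\bth_t$ converges almost surely, and almost surely its limit is not the minimizer.
In particular, this happens for all regular gains that satisfy the KWB conditions \eqref{eq:kwb}.
\item We have $J(\bth_t)\to0$ almost surely, for all $J$ satisfying (S1), (S2) and (KL') and all errors satisfying (E1), if and only if $\sum\al_tc_t=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Item 1 of Theorem \ref{thm:adam}, $P(\Omega_b)=1$.
For a quadratic, $B_t=0$.
So Item 1 follows from Lemmas \ref{lem:H} and \ref{lem:O} and Item 1 of Theorem \ref{thm:conv}.
Note that \eqref{eq:kwb} implies \eqref{eq:sum}.
Item 2 follows from Item 1 and Theorem \ref{thm:adam}.
\end{proof}

\begin{corollary}\label{cor:rate}
Consider the same algorithms, and suppose (S1), (S2), (PL) and (E2) hold.
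For each $\la\in(0,1/2)$ there are power-law gains for which $J(\bth_t)=o(t^{-\la})$ almost surely.
If $J$ has a Lipschitz Hessian, the same is true for each $\la\in(0,2/3)$.
\end{corollary}

\begin{proof}
Take $\al_t=\al_0(t+1)^{-\varphi}$ and $c_t=c_0(t+1)^{-\gamma}$, with $\varphi$ slightly less than $1-\gamma$.
Let $B_t=c_t^k$, with $(k,\gamma)=(1,1/4)$ in the first case and $(2,1/6)$ in the second.
Then \eqref{eq:sum} holds, so that $P(\Omega_b)=1$.
Item 3 of Theorem \ref{thm:conv} applies whenever $\la<\min\{2\varphi-1,\ \varphi+(2k+1)\gamma-1\}$.
This bound tends to $1/2$ or $2/3$ respectively as $\varphi\uparrow1-\gamma$.
\end{proof}

The numbers $1/2$ and $2/3$ are the minimax exponents in mean square for strongly convex functions of the corresponding smoothness \cite{PT}.
The rate theorem of \cite{TV} gives the exponent $1/3$ for SHB when $B_t=c_t$.

\subsection{Comparison With the Heavy Ball Method}

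Suppose the errors are as in (E2), with $p$ the $\mathcal N(0,\sigma^2)$ density, and that Option 1, 2 or 4 is used.
Then each $m_i$ equals $1/\rho$ with probability $\rho$ and is zero otherwise, where $\rho=1$ for Option 1 and $\rho=1/d$ for Option 2.
Given $\kappa>0$, we call \eqref{eq:shb} with $\eta_t=(1-\mu)\kappa\al_tc_t$ the \textbf{matching SHB algorithm}.
It has the form \eqref{eq:opt}, with
\[
\ub_t=(1-\mu)\kappa\sum_{j=0}^t\mu^j\frac{\al_{t-j}}{\al_t}\z_{t-j}.
\]
By (S3), it satisfies (O1)--(O3).

\begin{theorem}\label{thm:opt}
In this Gaussian setting, consider any optimizer that satisfies (O1)--(O3) and has gain $K=\kappa I$, with $\kappa>0$.
\begin{enumerate}
\item The matching SHB algorithm has the same gain, and its noise covariance is $\Gamma_{\rm HB}=(\kappa^2\sigma^2/\rho)I$.
Moreover $\Gamma\succeq\Gamma_{\rm HB}$.
Hence $\Sigma\succeq\Sigma_{\rm HB}$ whenever Theorem \ref{thm:clt} applies to both algorithms.
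\item $\Gamma=\Gamma_{\rm HB}$ if and only if the partial sums of $\bar\ub_t-\kappa\z_t$ are bounded in $L^2(P^0)$.
\item For an algorithm of ADAM type, $\Gamma=\mathcal R\,\Gamma_{\rm HB}$, and so $\Sigma=\mathcal R\,\Sigma_{\rm HB}$.
In the notation of \eqref{eq:ubar},
\begin{equation}\label{eq:ratio}
\mathcal R=\frac{E^0(z_0^2)\,E^0(z_0^2W^2)}{[E^0(z_0^2W)]^2}>1,\qquad W:=\sum_{j\ge0}\frac{b_j}{\bar v_j}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\psi(x)=x/\sigma^2$. We first compute $\Psi$ from Lemma \ref{lem:H}.
If $m_i\neq0$, then $\Delta_i\xi_i=\rho z_i$.
If $m_i=0$, then reversing $\Delta_i$ does not change $\z$.
When the errors are independent, reversing the pair $(\Delta_l,\xi_l)$ does not change $\z$ either, so the terms $\Delta_i\xi_l$ with $l\ne i$ have conditional mean zero.
Hence
\[
\Psi(\z)=\rho\z/\sigma^2,\qquad E^0(\z\z^\top)=(\sigma^2/\rho)I .
\]
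For the matching SHB algorithm, $\bar\n_0=\kappa\z_0$, and \eqref{eq:KG2} gives its gain and noise covariance.
For the given optimizer, \eqref{eq:KG2} gives $E^0(\bar\n_0\z_0^\top)=(\kappa\sigma^2/\rho)I$. Therefore
\[
\Gamma-\Gamma_{\rm HB}=E^0\big[(\bar\n_0-\kappa\z_0)(\bar\n_0-\kappa\z_0)^\top\big]\succeq0 .
\]
With \eqref{eq:Sig}, this proves Item 1.
The sum of the first $N$ martingale differences $\bar\n_t-\kappa\z_t$ has covariance $N(\Gamma-\Gamma_{\rm HB})$, while the partial sums of $\bar\ub_t-\bar\n_t$ are bounded in $L^2$.
This proves Item 2.

For Item 3, fix a component.
Given all the $|z_s|$, the signs of the nonzero $z_s$ are independent and symmetric, and the $\bar v_j$ are known.
Substituting \eqref{eq:ubar} into \eqref{eq:KG} and using stationarity, we get
\[
\kappa=\frac{E^0(z_0^2W)}{E^0(z_0^2)},\qquad \Gamma=\sum_{j,l\ge0}b_jb_lE^0\Big(\frac{z_0^2}{\bar v_j\bar v_l}\Big)I=E^0(z_0^2W^2)\,I .
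\]
This gives the formula for $\mathcal R$.
By the Cauchy-Schwarz inequality, $\mathcal R\ge1$, with equality only if $z_0W$ is a positive constant multiple of $z_0$.
That is impossible, because $|z_0|W\le\sum_jb_j\beta_2^{-j/2}<\infty$ while $z_0$ is unbounded.
\end{proof}

Thus an optimizer ties with SHB exactly when, up to a bounded remainder, it passes on a fixed multiple of the sum of its inputs.
Momentum does this, since it only delays each input.
ADAM gives each input a random total weight $W$, and the variability of $W$ increases the covariance.
The Gaussian assumption matters here: Corollary \ref{cor:rate} holds for ADAM even with Cauchy errors.

\section{Examples}\label{sec:ex}

\textbf{The gains used in \cite{TV}.}
The experiments of that paper take $\al_t$ proportional to $(1+t/200)^{-1}$, and increments $10^{-4}(1+t/200)^{-0.01}$, with the same $\al_0$ for all methods.
These gains satisfy \eqref{eq:kwb}.
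They are therefore suitable for SHB, while by Corollary \ref{cor:iff} they make ADAM, NADAM and RMSPROP fail even on a quadratic with Gaussian errors.
Moreover, under (E2) the asymptotic effective step size of these three methods is $\kappa\al_tc_t$, against $\al_t/(1-\mu)$ for SHB, so the small increment slows only the former.
This is consistent with the reported behavior, although our asymptotic results do not predict the finite-time curves.

\textbf{Sparse block updating.}
Let $\rho\to0$ in Option 4.
Given that $z_0\ne0$, the neighboring inputs vanish with probability tending to one.
So $|z_0|W$ tends boundedly in probability to the constant $\sum_jb_j\beta_2^{-j/2}$.
By \eqref{eq:ratio}, $\mathcal R\to E\xi^2/(E|\xi|)^2=\pi/2$, for any fixed $\beta_1^2<\beta_2<1$.

\textbf{Signum.}
Take $b_j=\beta^j$ in the sign-momentum rule, with Gaussian errors and full updating.
Under $P^0$, the limiting argument of the sign is a Gaussian autoregression with correlations $\beta^{|j|}$.
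Hence $\kappa^2=2(1+\beta)/(\pi\sigma^2(1-\beta))$, and $\Gamma=(2/\pi)\sum_j\arcsin(\beta^{|j|})\,I$.
The asymptotic covariance exceeds that of SHB by the factor
\[
\frac{1-\beta}{1+\beta}\sum_{j\in\mathbb Z}\arcsin(\beta^{|j|}).
\]
This tends to $\pi/2$ as $\beta\to0$, and to $(\pi/2)\log2\approx1.089$ as $\beta\to1$.

\textbf{Noisy gradients with growing variance.}
Let $\hat\g_t$ be a bounded unbiased estimate of $\gJ(\bth_t)$ whose conditional law depends only on $\bth_t$.
Let $\h_t=\hat\g_t+\bxi_t/c_t$, where the $\bxi_t$ are independent standard Gaussian vectors.
The density of $\z_t$ is the average over $\hat\g_t$ of $\exp(c_t\IP{\hat\g_t}{\z}-c_t^2|\hat\g_t|^2/2)$.
So (H) holds with $\Psi(\z)=\z$ and $B_t=c_t$.
The pure noise is the same as for independent Gaussian errors under Option 1, so Lemma \ref{lem:O} applies.
By Theorem \ref{thm:conv}, ADAM then has $\gJ(\bth_t)\to\mathbf 0$ almost surely, provided the gains are regular, $\sum\al_tc_t=\infty$ and $\sum(\al_t^2+\al_tc_t^3)<\infty$.

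\section{Conclusions and Future Work}\label{sec:conc}

For smooth objectives, regular gains and additive measurement errors, we have reached the following conclusions.
\begin{itemize}
\item ADAM, NADAM and RMSPROP converge with approximate gradients and block updating when the KWB conditions are imposed on $\al_tc_t$.
When those conditions are imposed on $\al_t$, they fail even on quadratics with Gaussian errors.
\item Under (E2), and while the gradients remain bounded, the same rescaling applies to every optimizer that satisfies (O1)--(O3).
Its response to pure noise determines the resulting SGD.
\item With Gaussian errors and Option 1, 2 or 4, none of these optimizers with a positive scalar gain improves on the asymptotic covariance of the matching SHB algorithm.
\end{itemize}

Several questions remain.
We prove that the gradients stay bounded only for algorithms of ADAM type; for other rules this is a hypothesis, unless $\gJ$ is bounded.
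The results are asymptotic, and we have not tracked their dependence on the dimension.
Random step sizes, and momentum that tends to one, are not covered.
Finally, the errors may not depend on the query points.
Some restriction of this kind is needed.
If $d=1$ and both evaluations use the same quadratic sample function, then \eqref{eq:h} is the sample gradient, and the counterexamples of \cite{DDJW} apply.
It would be useful to know how much dependence can be allowed.

\end{document}
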